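# Minimax and Smoothness-Adaptive Reinforcement Learning in Continuous-Time Episodic MDPs with Poisson Decision Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic MDPs with $S$ states, $A$ actions and $H$ decisions per episode, where decisions arrive at Poisson rate $\lambda$ and the dynamics are $L$-Lipschitz in time. Guo, Iverson, Wijetunga and Chang (2026) showed that the regret over $T$ episodes grows as $T^{2/3}$. Their bounds differ by polynomial factors in $S$, $A$ and $H$, and they left the case of unknown $L$ open. We prove that, after a polynomial burn-in, the minimax regret is
$$\widetilde\Theta\Big(H^{5/3}(SAL/\lambda)^{1/3}T^{2/3}+H\sqrt{SAT}\Big),$$
and we determine the rate for every Hölder exponent $\alpha\in(0,1]$. We then give one algorithm, knowing neither $L$ nor $\alpha$, that attains the optimal leading term for all $(L,\alpha)$ simultaneously. Its additional cost is of order $\sqrt T$, up to logarithms and factors depending only on $S,A,H$. No self-similarity or reachability assumption is needed. The results also hold for episodes with a fixed time budget.

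## 1 Introduction

In service and resource-allocation systems, a controller often acts only when an outside event occurs, and the effect of an action drifts during the episode. Guo et al. [1] modelled this as a tabular MDP with Poisson decision epochs whose rewards and transitions are Lipschitz in time. They ran UCRL and Q-learning on time bins and identified $T^{2/3}$ as the growth rate of the regret.

Two questions remain. The first is how the regret depends on the size of the problem. The second, posed in [1], is whether the learner must know the smoothness. A learner that assumes too much smoothness explores too little, and so may never see the evidence that it is wrong. In several neighbouring bandit problems this makes adaptation impossible [2, 3, 4]. Appendix A discusses these results and the sources of our techniques.

**Our Contributions.** The table lists the leading terms for Lipschitz dynamics and $H$ jumps per episode. Logarithms and the common factor $(L/\lambda)^{1/3}T^{2/3}$ are omitted.

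| Result | Coefficient | Uses $L$? |
|---|---|---|
| UCRL [1] | $H^2SA^{1/3}$ | yes |
| Q-learning [1] | $H^{8/3}(SA)^{1/3}$ | yes |
| Lower bound [1] | $H$ | |
| **Theorem 1** | $H^{5/3}(SA)^{1/3}$ | yes |
| **Theorem 2** | $H^{5/3}(SA)^{1/3}$ | **no** |
| **Lower bound, Theorem 3** | $H^{5/3}(SA)^{1/3}$ | |

First, Section 3.1 improves the two upper bounds by factors $H^{1/3}S^{2/3}$ and $H$. Its analysis needs control of the discretization bias only on average along trajectories.

Second, Section 3.2 shows that this average bias can be tested at an affordable cost. This gives our main result, adaptation to an unknown modulus of continuity.

Third, Section 3.3 raises the lower bound by a factor $H^{2/3}(SA)^{1/3}$, which closes the gap. Section 3.4 discusses fixed time budgets.

## 2 Preliminary and Problem Statement

Let $S=|\mathcal S|\ge2$, $A=|\mathcal A|\ge2$, $H\ge3$ and $T\ge2$. Each episode starts in state $x_0$ at time $h_0=0$. The holding times $h_{n+1}-h_n$ are $\mathrm{Exp}(\lambda)$ and independent of everything else. The rate $\lambda$ is known.

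A decision $z=(h,x,a)$ produces an outcome $y=(\mathsf r,x')\in[0,1]\times\mathcal S$, consisting of a reward and the next state. The outcome has law $P_z$, measurable in $h$, and is observed immediately. We write $P_z\phi$ for the mean of $\phi(y)$ and $z_n=(h_n,x_n,a_n)$.

Every result below holds in both of the following settings.

- **Fixed jumps:** the episode consists of decisions $0,\dots,H-1$.
- **Fixed time:** the episode consists of all decisions with $h_n\le H/\lambda$.

Let $\omega(\gamma)$ be the supremum, over $x,a$ and $|h-h'|\le\gamma$, of the larger of two quantities: the difference between the mean rewards at $(h,x,a)$ and $(h',x,a)$, and the $\ell_1$ distance between their next-state laws.

**Assumption 1.** For some $L\ge0$ and $\alpha\in(0,1]$, $\omega(\gamma)\le L\gamma^\alpha$ for all $\gamma>0$.

The case $\alpha=1$ is the assumption of [1]. The rates are expressed through
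$$\Delta=\Big(H^{1+\alpha}L\lambda^{-\alpha}(SA/T)^{\alpha}\Big)^{\frac1{1+2\alpha}},\qquad 
\Delta_\omega=\inf_{\gamma>0}\max\Big\{\sqrt{\tfrac{SAH}{\lambda\gamma T}},\,H\omega(\gamma)\Big\}.$$
For $L>0$ we have
$$HL\Big(\frac{SAH}{\lambda T\Delta^2}\Big)^\alpha=\Delta .\tag{1}$$
Assumption 1 therefore gives $\Delta_\omega\le\Delta$, and both vanish if $L=0$. For $\alpha=1$,
$$HT\Delta=H^{5/3}(SAL/\lambda)^{1/3}T^{2/3}.$$
In algorithms and proofs we rescale time so that $\lambda=1$, which replaces $L$ by $L\lambda^{-\alpha}$.

**Bellman Equations.** For a family $F=(F_{n,h})$ of functions on $\mathcal S$ that vanishes after termination, put
$$(\mathcal TF)_{n,h}(x)=\int_h^\infty e^{-(u-h)}F_{n+1,u}(x)\,du .$$
The optimal values satisfy $Q^\star_{n,h}(x,a)=P_z\big(\mathsf r+(\mathcal TV^\star)_{n,h}\big)$ and $V^\star_{n,h}=\max_aQ^\star_{n,h}$. If $\pi_t$ is played in episode $t$, the regret is
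$$R_T=\sum_{t=1}^T\big(V^\star_{0,0}-V^{\pi_t}_{0,0}\big)(x_0).$$
Our algorithms use deterministic policies $\pi(n,h,x)$. The lower bound allows arbitrary ones.

The letters $c,C$ denote positive absolute constants. For $\delta\in(0,1)$, let $\iota=\lceil C_0\log(SAHT/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. The notation $\widetilde{\mathcal O}$ hides only absolute constants and absolute powers of $\iota$.

## 3 Main Algorithms and Results

The construction has three steps.

- **Step 1. Truncation.** We bound both the duration and the number of decisions by $M=\widetilde{\mathcal O}(H)$.
- **Step 2. Planning with exposures.** We pool outcomes within bins. The exploration bonus is inversely proportional to the time the learner has spent ready to play an action.
- **Step 3. Testing the resolution.** We refine the bins only when a test shows that the dynamics vary too much inside them.

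### 3.1 Known Smoothness

**Step 1.** Let $M=\lceil4H+2\log T\rceil$. Call decision $n$ *counted* if it belongs to the episode, $n<M$ and $h_n\le M$.

**Lemma 1.** Discarding the uncounted rewards lowers the value of any policy by at most $1/T$.

*Proof.* With fixed jumps, the loss is at most $H\,\mathbb P(h_{H-1}>M)\le H2^He^{-M/2}\le1/T$. With fixed time, take $N\sim\mathrm{Poisson}(H)$. The loss is at most $\mathbb E(N+1-M)_+\le\mathbb Ee^{N-M}=e^{(e-1)H-M}\le1/T$. ∎

In the upper bounds, values and sums over $n$ refer to counted decisions, and the learner acts arbitrarily at the others. This costs at most $1$ in total regret. All values lie in $[0,M]$.

**Step 2.** Split $(0,M]$ into $K$ bins of width $\gamma=M/K$, and treat $\{0\}$ as one more bin. For $0\le j\le\lceil\log_2T\rceil$, split each of the $K$ bins into $2^j$ equal *cells of depth $j$*. The set $\{0\}$ is a cell of every depth. Let $J_j(h)$ be the cell of depth $j$ containing $h$, and let $\nu$ be Lebesgue measure plus a unit mass at $0$.

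Suppose an episode played with $\pi$ has had $n$ epochs strictly before time $h$. If a decision with index $n$ at time $h$ would be counted, set $X(h,x_n,\pi(n,h,x_n))=1$. All other values of $X$ are zero. Thus $X$ records what the learner would do if an epoch arrived, and it is observable. The counted decisions and their outcomes form a marked point process with compensator
$$X(z)\,P_z(dy)\,\nu(dh).\tag{2}$$

Let $X_s$ be this function in round $s$. Define the *exposures*
$$D_t(z)=\sum_{s<t}X_s(z),\qquad \mathcal E_t(J,x,a)=\int_JD_t(h,x,a)\,\nu(dh),$$
and set
$$\theta=\sqrt{\frac{SAK}{T}},\qquad m=\iota\Big(\frac1\theta+S\Big),\qquad 
g_t(z)=\min\Big\{1,\ \max_j\frac{m2^{-j}}{\mathcal E_t(J_j(h),x,a)}\Big\}.$$
Let $\widehat P_z$ be the empirical law of the earlier outcomes of $(x,a)$ in the bin of $h$. It is arbitrary if there are none.

> **Algorithm 1: Value iteration with exposure bonuses.** Input: $K$ such that $\theta\le1$.
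>
> In each round $t=1,\dots,T$:
> 1. Compute, backwards in $n$ and with $\widetilde V=0$ at uncounted $(n,h)$,
> $$\widetilde Q_{n,h}(x,a)=\widehat P_z\big(\mathsf r+(\mathcal T\widetilde V)_{n,h}\big)+450M g_t(z),\qquad \widetilde V_{n,h}=\min\{M,\max_a\widetilde Q_{n,h}\}.$$
> 2. Play one episode with the greedy policy $\pi_t$ of $\widetilde Q$.

The model is binned, but the policy uses the exact time. The bonus adapts the inverse-count bonus of Lee and Oh [5].

For $h$ in a bin $I$, the law $\widehat P_z$ estimates
$$\bar P_z=\frac1{\mathcal E_t(I,x,a)}\int_ID_t(u,x,a)P_{(u,x,a)}\,\nu(du),$$
which is arbitrary if the exposure is zero. Call $\phi=(\phi_{n,h})$ *regular* if either $\phi_{n,h}\equiv\mathsf r$, or $\phi_{n,h}:\mathcal S\to[0,1]$ and each map $h\mapsto\phi_{n,h}(x)$ is $2$-Lipschitz. Its *excess bias* is
$$B^\phi_n(z)=\big(|(P_z-\bar P_z)\phi_{n,h}|-10g_t(z)\big)_+ .$$
Round $t$ is *$\eta$-accurate* if $\mathbb E^\pi\sum_nB_n^\phi(z_n)\le\eta$ for every policy $\pi$ and every regular $\phi$. Here $\mathbb E^\pi$ averages over a fresh episode, with the data held fixed. Every round is $M\omega(\gamma)$-accurate.

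**Lemma 2.** With probability at least $1-\delta/(2T)$, for every $\eta\ge0$, the total regret of Algorithm 1 over its $\eta$-accurate rounds is at most
$$C\iota^3M\big[T(\theta+S\theta^2+\eta)+SAM\big].$$

The proof is in Appendix B. It uses no smoothness assumption.

**Theorem 1 (Regret with known smoothness).** Under Assumption 1, run Algorithm 1 with $K=\max\{1,\lceil T\Delta^2/(SA)\rceil\}$, or play arbitrarily if this gives $\theta>1$. With probability at least $1-\delta$,
$$R_T\le\widetilde{\mathcal O}\Big(HT\Delta(1+S\Delta)+H\sqrt{SAT}+HSA(S+H)\Big).$$

*Proof.* We have $\theta^2\le\Delta^2+SA/T$, so the bound is trivial if $\theta>1$. By (1), $M\omega(M/K)\le(M/H)^2\Delta$, and this also holds when $L=0$. Apply Lemma 2 with $\eta=(M/H)^2\Delta$. ∎

### 3.2 Unknown Smoothness

**Step 3.** Fix an even integer $p\ge2$ and put $\Lambda=264p^2SM$. Let $\gamma_0$ be the largest power of two not exceeding $(\Lambda A)^{-p}$. The learner works in stages with widths $\gamma_0,\gamma_0/2,\dots$, so the bins always partition the unit blocks $(b,b+1]$.

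Within a stage, each policy is played twice. The *learning episode* feeds Algorithm 1. The *replay* is used only for testing. Let $D'_t$ be the analogue of $D_t$ for the replays.

**Test samples.** Before round $t$, put
$$\mu(z)=\frac{(D_t(z)-\iota)_+}{4pS\iota}.$$
Independently retain each earlier replay decision $z$ with $h>0$ with probability $\min\{1,pS\iota\,\mu(z)/D_t'(z)\}$. Assign each retained decision, with its outcome, uniformly at random to one of $pS\iota$ samples. Arrange the samples in $S\iota$ groups of $p$.

**Test statistics.** There is one test for each choice of

- a block $(b,b+1]\subseteq(0,M]$ and a state $x$;
- a function $\varphi\in\Phi=\{\mathsf r\}\cup\{\mathbf 1[x'\in U]:U\subseteq\mathcal S\}$;
- a depth $j$ and an order $q\in\{2,p\}$.

Fix such a choice. For a depth-$j$ cell $J$ in the block, call $(J,a)$ *active* if $\mathcal E_t(J,x,a)\ge m2^{-j}$. Write $\mu(J,a)=\int_J\mu(h,x,a)\,dh$. Since $m\ge\iota$ and $\gamma\le1/2$, active pairs satisfy
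$$\mu(J,a)\ge\frac{\mathcal E_t(J,x,a)}{8pS\iota}.\tag{3}$$
Let $I$ be the bin containing $J$. Define
$$f(J,a)=\frac1{\mu(J,a)}\int_J\mu(z)P_z\varphi\,dh,\qquad d_{J,a}=f(J,a)-f(I,a),$$
$$\epsilon_q=\frac{A^{1/q}\theta}{M},\qquad \frac1{w_{J,a}}=\max\Big\{\epsilon_q,\frac{m2^{-j}}{\mathcal E_t(J,x,a)}\Big\}.$$
The test estimates the weighted roughness
$$\Psi=\sum_{(J,a)\text{ active}}|J|\,w_{J,a}^{q-1}\,d_{J,a}^{\,q}.$$

From one sample, estimate $f(J,a)$ by summing $\varphi(y)$ over its decisions in $J\times\{x\}\times\{a\}$ and dividing by $\mu(J,a)$. Do the same for $I$, and subtract to get $\widehat d_{J,a}$. From the first $q$ samples of a group, form
$$\sum_{(J,a)\text{ active}}|J|\,w_{J,a}^{q-1}\prod_{i=1}^q\widehat d^{(i)}_{J,a}.$$
Let $\widehat\Psi$ be the median of these numbers over the groups. The test *rejects* if
$$\widehat\Psi>\tfrac32\epsilon_q+\kappa_{q,j},\qquad\text{where }\ \kappa_{q,j}=2\epsilon_q\sqrt{\gamma2^{-j}}\,(\Lambda2^j)^{q/2}.$$

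> **Algorithm 2: Test and refine.** Input: an even $p\ge2$. Start with $\gamma=\gamma_0$ and stop after $T$ episodes in total.
> 1. Discard all data and set $K=M/\gamma$. If $\theta>1$, play arbitrarily from now on. Otherwise start Algorithm 1.
> 2. Run all tests. If one rejects, halve $\gamma$ and go to 1.
> 3. Play the next round of Algorithm 1, replay its policy once, and go to 2.

**Theorem 2 (Regret with unknown smoothness).** For every MDP of Section 2, with probability at least $1-\delta$, Algorithm 2 satisfies
$$R_T\le\widetilde{\mathcal O}\Big(HT\Delta_\omega\big(A^{1/p}+S\Delta_\omega\big)+(264p^2SAM)^{p/2+2}\sqrt T\Big).$$
In particular, take $p=2\lceil\log_2A\rceil$, so that $A^{1/p}\le\sqrt2$. For every $L>0$ and $\alpha\in(0,1]$ satisfying Assumption 1, the same algorithm has
$$R_T\le\widetilde{\mathcal O}\Big(H^{\frac{2+3\alpha}{1+2\alpha}}\,L^{\frac1{1+2\alpha}}\,(SA/\lambda)^{\frac\alpha{1+2\alpha}}\,T^{\frac{1+\alpha}{1+2\alpha}}\Big),$$
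apart from terms of lower order in $T$. If $L=0$, only the $\sqrt T$ term remains.

**Remark 1.** A constant $p$ makes the coefficient of $\sqrt T$ polynomial and loses a factor $A^{1/p}$ in the leading term. The choice $p=2\lceil\log_2A\rceil$ removes that loss, but makes the coefficient quasi-polynomial.

**Proof Sketch.** Let $\gamma_*$ be the width that balances bias and estimation error. With high probability no test rejects at $\gamma_*$, so the learner never refines too far. It remains to show that a coarser stage is harmless for as long as its tests pass.

The quadratic test pays only the square root of the number of cells at width $\gamma_*$. This lets it control the bias using the exploration that the coarse stage already performs. It loses a factor $\sqrt A$, because a policy can choose the most biased action at each time. When $\gamma\ge A\gamma_*$, the smaller value of $\theta$ compensates for this loss. In the remaining stages the test of order $p$ is accurate, and it loses only $A^{1/p}$. Appendix C gives the full proof.

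### 3.3 Lower Bound

**Theorem 3 (Minimax lower bound).** For all $S,A\ge2$, $H\ge3$, $L\ge0$, $\alpha\in(0,1]$ and every learning algorithm, some MDP satisfying Assumption 1 has
$$\mathbb E R_T\ge c\min\big\{HT,\ HT\Delta+H\sqrt{SAT}\big\}.$$

The proof is in Appendix D. The instances of [1] perturb the rewards. Ours perturb a transition of probability about $1/H$ into a rewarding absorbing state, so a perturbation of size $\varepsilon$ changes the value by about $H\varepsilon$.

Theorem 1 with $\delta=1/T$ and Theorem 3 show that the minimax expected regret is
$$\widetilde\Theta\big(HT\Delta+H\sqrt{SAT}\big)\qquad\text{whenever }\Delta\le1/S\text{ and }T\ge SA(S+H)^2 .$$
For $\alpha=1$, the first condition reads $T\ge H^2S^4AL/\lambda$.

### 3.4 Fixed Jumps and Fixed Time

A time budget $\tau$ corresponds to $H=\lambda\tau$. The leading Lipschitz term is then
$$\lambda^{4/3}\tau^{5/3}(SAL)^{1/3}T^{2/3}.$$

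Two fixed-time statements in [1] need comment. The lower bound stated there is linear in $S$. Under the observation convention of Section 2, Theorem 1 rules this out, and the correct dependence is $S^{1/3}$.

An appendix of [1] also displays a fixed-time upper bound that, if optimized over $\gamma$, would have the leading order above for known $L$. Its derivation bounds the within-bin change in the expected next value by $L\gamma$. This omits the range of $V^\star$, which is of order $H$. We do not use that bound.

## 4 Conclusion

We have determined the minimax regret for Poisson decision epochs in all parameters, up to logarithms and after a polynomial burn-in. The leading term is attainable without knowing the Hölder constant or exponent.

Several questions remain open. We do not know whether the burn-in can be removed, or whether sharp adaptation in $A$ is possible with a polynomial coefficient of $\sqrt T$. The guarantees are statistical: we assume exact evaluation of the Bellman integrals, and the tests enumerate subsets of $\mathcal S$. As in [1], $\lambda$ and $T$ are known.

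## Appendix A. Related Work

**Tabular and aggregated MDPs.** The model, truncation and time binning come from [1]. Sharp horizon dependence through the law of total variance follows [6]. From Lee and Oh [5] we take the inverse-count bonus, the idea of tolerating a bounded failure of optimism, and the use of a quadratic potential to absorb variances. Our analysis adds a bias that depends on the data and is controlled only on average. Earlier guarantees for state aggregation, such as [8], use a uniform bound on the aggregation error. Our lower bound combines the tent functions and renewal calculation of [1] with a rare transition of the kind used in [7].

**Adaptation and model selection.** Adaptation to smoothness has a polynomial cost in continuum-armed bandits [2, 3]. Gur et al. [4] prove an impossibility result for finite-armed contextual bandits and recover adaptation under self-similarity. They target the faster rates available under a positive margin exponent, so there is no conflict with Theorem 2. Suk [10] obtains adaptation for bandits whose rewards drift smoothly across rounds.

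The closest precedent for Algorithm 2 is Foster et al. [9]. They enlarge a linear bandit model when a quadratic statistic detects misspecification, using the fact that testing is cheaper than estimation. Their bounds are of order $T^{2/3}d^{1/3}$ or $T^{3/4}+\sqrt{dT}$ in dimension $d$. In our setting the learner cannot concentrate its decisions on a short time interval (Lemma 8). Together with exposure bonuses, this lets the same strategy reach the oracle rate.

**Testing and counting processes.** The square-root dependence of quadratic tests on dimension is classical [11]. Unbiased estimation of even powers of a norm appears in [12]. Our exposures are the at-risk processes of survival analysis [13].

## Appendix B. Proofs for Known Smoothness (Lemma 2)

We drop the indices $t,n,z$ when they are clear. For $|F|\le M$, put $\phi^F=(\mathcal TF+M)/(2M)$. Since $\partial_h(\mathcal TF)_{n,h}=(\mathcal TF)_{n,h}-F_{n+1,h}$ almost everywhere, both $\phi^F$ and $(\phi^F)^2$ are regular.

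**Lemma 3 (Concentration).** With probability at least $1-\delta/(4T)$, in every round and at every $z$,
$$|(\widehat P-\bar P)\phi|\le2\vartheta\operatorname{Var}_{\bar P}(\phi)+32g\tag{4}$$
holds in both of the following cases:

- (a) $\vartheta=\theta$, and $\phi$ is $\mathsf r$ or one of the functions $\phi^{V^\star}_{n,h}$;
- (b) $\vartheta=1/8$, and $\phi:\mathcal S\to[0,1]$ is arbitrary.

*Proof.* Fix a bin, state and action, with sample count $N$ and exposure $\mathcal E$. Fix $|\psi|\le1$ and $\vartheta\in(0,1]$. By (2) and the exponential formula for point processes,
$$\exp\big\{\vartheta N\widehat P\psi-\mathcal E\,\bar P(e^{\vartheta\psi}-1)\big\}$$
is a supermartingale over the rounds. At the atom $\{0\}$ this follows from $u\le e^{u-1}$. Use Ville's inequality and $e^u\le1+u+u^2$ for $|u|\le1$. With probability at least $1-2e^{-s}$, in all rounds,
$$|N\widehat P\psi-\mathcal E\bar P\psi|\le\vartheta\mathcal E\,\bar P\psi^2+s/\vartheta .\tag{5}$$
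Taking $\psi=1$, $\vartheta=1/4$ and $s=\iota$ shows that $N\ge\mathcal E/2$ whenever $\mathcal E\ge16\iota$.

Cover the functions $\phi-v$, for $v\in[0,1]$, in sup norm at radius $1/(2MT)$. In case (a) the cover has size $(MT)^{O(1)}$, by Lipschitz continuity in $h$, and we take $s=\iota$. In case (b) it has size $(MT)^{O(S)}$, and we take $s=S\iota$. Since $K\le T$, a union bound over covers, bins, states and actions gives the stated probability.

As $N,\mathcal E\le2MT$, inequality (5) extends to every $\phi-v$ with $s+4$ in place of $s$. Take $v=\bar P\phi$. If $\mathcal E\ge16m$, then
$$|(\widehat P-\bar P)\phi|\le2\vartheta\operatorname{Var}_{\bar P}(\phi)+\frac{4s}{\vartheta\mathcal E},$$
and the last term is at most $32m/\mathcal E\le32g$. If $\mathcal E<16m$, then $g\ge1/16$ and (4) is trivial. ∎

**Lemma 4 (One-step error).** On the event of Lemma 3, consider an $\eta$-accurate round and any $F$ with $|F|\le M$. There are functions $\xi^F_n(z)\ge0$ such that
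$$\big|(\widehat P-P)\big(\mathsf r+\mathcal T(V^\star+F)\big)\big|\le\frac{\operatorname{Var}_P(\mathcal TF)}{8M}+450Mg+\xi^F,$$
and $\mathbb E^\pi\sum_n\xi^F_n(z_n)\le3M\theta+29M\eta$ for every $\pi$.

*Proof.* For $\phi$ with values in $[0,1]$,
$$\operatorname{Var}_{\bar P}(\phi)\le\operatorname{Var}_P(\phi)+|(\bar P-P)\phi^2|+2|(\bar P-P)\phi| .$$
Thus (4) implies
$$|(\widehat P-P)\phi|\le2\vartheta\operatorname{Var}_P(\phi)+102g+5B^\phi+2B^{\phi^2}.$$
Apply this to $\phi^{V^\star}$ with $\vartheta=\theta$ and to $\phi^F$ with $\vartheta=1/8$, and multiply by $2M$. For the reward, (4) gives $|(\widehat P-P)\mathsf r|\le\theta+42g+B^{\mathsf r}$. Adding the three bounds proves the first claim with
$$\xi^F=\theta+\frac\theta M\operatorname{Var}_P(\mathcal TV^\star)+B^{\mathsf r}+2M\sum_{\phi\in\{\phi^{V^\star},\,\phi^F\}}\big(5B^\phi+2B^{\phi^2}\big),$$
where the sum always has two terms.

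Along any policy, let $V_n=V^\star_{n,h_n}(x_n)$, and let $\mathbb E_n$ condition on the history up to $z_n$. Then $V_n\ge\mathbb E_nV_{n+1}$ and $V_M=0$, so
$$\mathbb E\sum_n\operatorname{Var}_n(V_{n+1})\le\mathbb E\sum_n\big[V_n^2-(\mathbb E_nV_{n+1})^2\big]\le2M\,\mathbb E\sum_n(V_n-\mathbb E_nV_{n+1})\le2M^2 .$$
Averaging over the holding time can only decrease a variance, so $\operatorname{Var}_P(\mathcal TV^\star)\le\operatorname{Var}_n(V_{n+1})$. Accuracy bounds the remaining terms. ∎

**Lemma 5 (Absorbing the variance).** Let $G_n\in[-M,M]$ be adapted, with $G_0$ deterministic and $G_M=0$. Let $u_n,v_n\ge0$ be adapted. If
$$G_n+u_n\le\mathbb E_nG_{n+1}+\frac{\operatorname{Var}_n(G_{n+1})}{8M}+v_n\qquad(n<M),$$
then $G_0+\frac12\mathbb E\sum_nu_n\le\frac32\mathbb E\sum_nv_n$.

*Proof.* Let $\chi(s)=s+s^2/(4M)$ on $[-M,M]$, extended by its tangent lines. Then $\frac12\le\chi'\le\frac32$, and
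$$\chi(\mathbb E_nG_{n+1})=\mathbb E_n\chi(G_{n+1})-\frac{\operatorname{Var}_n(G_{n+1})}{4M}.$$
Applying $\chi$ to the hypothesis gives $\chi(G_n)+\frac12u_n\le\mathbb E_n\chi(G_{n+1})+\frac32v_n$. Sum over $n$ and use $\chi(G_0)\ge G_0$. ∎

**Proof of Lemma 2.** Work on the event of Lemma 3 and fix an $\eta$-accurate round.

*Failure of optimism.* Let $Z=(V^\star-\widetilde V)_+$, so that $\widetilde V\ge V^\star-Z$. At an optimal action, Lemma 4 with $F=-Z$ gives
$$\widetilde Q\ge V^\star-P\mathcal TZ-\frac{\operatorname{Var}_P(\mathcal TZ)}{8M}-\xi^{-Z}.$$
Either $\widetilde V\ge\widetilde Q$, or $\widetilde V=M$ and $Z=0$. In both cases,
$$Z\le P\mathcal TZ+\frac{\operatorname{Var}_P(\mathcal TZ)}{8M}+\xi^{-Z}.$$
As before, $\operatorname{Var}_P(\mathcal TZ)\le\operatorname{Var}_n(Z_{n+1})$. Lemma 5 along an optimal policy therefore gives $Z_{0,0}(x_0)\le CM(\theta+\eta)$.

*Regret of one round.* Let $G=\widetilde V-V^\star$. At the greedy action, Lemma 4 with $F=G$ gives
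$$G+(V^\star-Q^\star)\le P\mathcal TG+\frac{\operatorname{Var}_P(\mathcal TG)}{8M}+900Mg+\xi^G .$$
The regret of $\pi_t$ is the expected sum of $V^\star-Q^\star$ along its trajectory. Since $-G\le Z$, Lemma 5 yields
$$\big(V^\star_{0,0}-V^{\pi_t}_{0,0}\big)(x_0)\le CM\Big(\theta+\eta+\mathbb E^{\pi_t}\sum_ng_t(z_n)\Big).\tag{6}$$

*Summing the bonuses.* Put $Y_t=\sum_{x,a}\int X_tg_t\,d\nu\in[0,M+1]$. By (2), the expectation in (6) is the conditional mean of $Y_t$ given the earlier rounds.

Fix a depth-$j$ cell $J$ and a pair $(x,a)$. Each increment of $\mathcal E_t=\mathcal E_t(J,x,a)$ is at most $\nu(J)$. Separate the rounds with $\mathcal E_t<\nu(J)$, and use $u\le2\log(1+u)$ on $[0,1]$ for the others. This gives
$$\sum_t(\mathcal E_{t+1}-\mathcal E_t)\min\{1,m2^{-j}/\mathcal E_t\}\le2\nu(J)+2m2^{-j}\log T .$$
Summing over cells, pairs and depths gives $\sum_tY_t\le C\iota SA(M+\iota mK)$.

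For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Apply this conditionally to $Y_t/(M+1)$ and use Markov's inequality. With probability at least $1-\delta/(4T)$, the conditional means sum to at most $2\sum_tY_t+2(M+1)\iota$.

Finally, $SAKm=\iota T(\theta+S\theta^2)$. Summing (6) over the accurate rounds proves the lemma. ∎

## Appendix C. Proofs for Unknown Smoothness (Theorem 2)

We analyze each width with $\theta\le1$ as if its stage ran for $T$ rounds regardless of the tests. The actual stage is an initial segment of this run. In the extended run, the learning episodes determine all policies and do not depend on the replays.

**Lemma 6 (Even powers).** Let $q$ be even. Let $W^{(1)},\dots,W^{(q)}\in\mathbb R^k$ be i.i.d., with mean $v$ and covariance $\Sigma\preceq\sigma^2\mathrm{Id}$. With probability at least $3/4$,
$$\Big|\sum_{l=1}^k\prod_{i=1}^qW^{(i)}_l-\|v\|_q^q\Big|\le\tfrac12\|v\|_q^q+2\sqrt k\,(33q\sigma^2)^{q/2}.$$

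*Proof.* The statistic has mean $\|v\|_q^q$ and variance
$$\sum_{s=1}^q\binom qs\sum_{l,l'}v_l^{q-s}\,(\Sigma_{ll'})^s\,v_{l'}^{q-s}.$$
The entrywise $s$-th power of $\Sigma$ is a principal submatrix of $\Sigma^{\otimes s}$, so its operator norm is at most $\sigma^{2s}$. The variance is therefore at most
$$\sum_l\big[(v_l^2+\sigma^2)^q-v_l^{2q}\big].$$
If $v_l^2\ge32q\sigma^2$, the summand is at most $(e^{1/32}-1)v_l^{2q}\le v_l^{2q}/16$. Otherwise it is at most $(33q\sigma^2)^q$. Hence the standard deviation is at most $\frac14\|v\|_q^q+\sqrt k(33q\sigma^2)^{q/2}$. Apply Chebyshev's inequality. ∎

**Lemma 7 (Accuracy of the tests).** With probability at least $1-\delta/(2T)$, every test in every round of a given stage satisfies
$$|\widehat\Psi-\Psi|\le\tfrac12\Psi+\kappa_{q,j}.$$

*Proof.* Fix a round $t$.

*The replays have enough exposure.* Fix $z$. Given the earlier rounds, the learning and replay indicators $X_s(z)$ and $X_s'(z)$ are independent Bernoulli variables with a common mean $u$. Hence
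$$\mathbb E\big[e^{X_s(z)/2-2X'_s(z)}\mid\text{earlier rounds}\big]\le\exp\{u(e^{1/2}+e^{-2}-2)\}\le1 .$$
Multiplying over rounds and applying Markov's inequality gives
$$\mathbb P\big(D_t'(z)<\mu_0(z)\big)\le e^{-\iota/2},\qquad \mu_0:=pS\iota\,\mu=(D_t-\iota)_+/4 .\tag{7}$$

*Reduction to Poisson samples.* Condition on all learning episodes. The replays are then independent, so we may view them as running simultaneously in physical time. In this filtration $D'_t$ is predictable, and the retained decisions have compensator $\min\{D_t',\mu_0\}P_z(dy)\,dh$.

For the analysis only, add points with intensity $(\mu_0-D'_t)_+P_z(dy)\,dh$, obtained by thinning an independent Poisson process. The union has the deterministic compensator $\mu_0(z)P_z(dy)\,dh$.

We use Watanabe's theorem [14, Theorem II.4.8]: a marked point process whose compensator is deterministic, finite and continuous in time is a Poisson process with that mean measure. Random splitting of the union therefore gives independent Poisson samples, each with mean measure $\mu(z)P_z(dy)\,dh$.

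By (7) and Fubini's theorem, the unconditional expected number of added points is at most $TMSAe^{-\iota/2}$. Outside an event of that probability, the actual samples equal the Poisson samples. We analyze the latter.

*Covariance.* Fix a test. For active pairs put $s_{J,a}=(|J|w_{J,a}^{q-1})^{1/q}$ and $W_{J,a}=s_{J,a}\widehat d_{J,a}$. Then $\|\mathbb EW\|_q^q=\Psi$, and $W$ has at most $A/|J|$ coordinates.

Given a vector $v$, define
$$\psi_0(h,a)=\sum_{J:\,(J,a)\text{ active}}\frac{v_{J,a}s_{J,a}}{\mu(J,a)}\mathbf 1[h\in J].$$
Obtain $\psi$ from $\psi_0$ by subtracting its $\mu$-weighted mean on each bin, separately for each action. Then $\langle v,W\rangle$ is the sum of $\psi(h,a)\varphi(y)$ over the sample points with state $x$. Centering is an orthogonal projection in $L^2(\mu)$, so the Poisson variance formula gives
$$\operatorname{Var}\langle v,W\rangle\le\sum_a\int\psi^2\mu\,dh\le\sum_a\int\psi_0^2\,\mu\,dh=\sum_{J,a}\frac{v_{J,a}^2s_{J,a}^2}{\mu(J,a)}.$$
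By (3), $\mu(J,a)\ge m2^{-j}w_{J,a}/(8pS\iota)$. Also $w_{J,a}\le1/\epsilon_q$ and $m\epsilon_q\ge\iota A^{1/q}/M$. Therefore
$$\frac{s_{J,a}^2}{\mu(J,a)}\le\frac{8pS\iota\,2^j}{m}|J|^{2/q}w_{J,a}^{1-2/q}\le8pSM2^jA^{-1/q}(|J|\epsilon_q)^{2/q}=:\sigma^2 .$$
Since $|J|=\gamma2^{-j}$ and $q\le p$, we get $2\sqrt{A/|J|}\,(33q\sigma^2)^{q/2}\le\kappa_{q,j}$.

*Median and union bound.* By Lemma 6, each group satisfies the desired inequality with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-S\iota/8}$. Over all rounds and tests, the failure probability is at most
$$T\Big[TMSAe^{-\iota/2}+2MS(2^S+1)(\lceil\log_2T\rceil+1)e^{-S\iota/8}\Big]\le\frac{\delta}{2T}.\qquad∎$$

**Lemma 8 (Decisions are spread out in time).** For every policy $\pi$ and all nonnegative functions $F_n$,
$$\mathbb E^\pi\sum_{n\ge1}F_n(z_n)\le eM\max_{n,b,x}\int_b^{b+1}\sum_aF_n(h,x,a)\,dh .$$

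*Proof.* Let $\rho_{n,h}(x)$ be the probability that decision $n-1$ is counted, $h_{n-1}<h\le h_n$ and $x_n=x$. Epochs arrive at rate one, so the left side is at most
$$\sum_{n\ge1}\sum_x\int_0^M\rho_{n,h}(x)\sum_aF_n(h,x,a)\,dh .$$
For $h\in(b,b+1]$, memorylessness gives $\rho_{n,h}(x)\le e\,\rho_{n,b+1}(x)$. The events defining $\rho_{n,b+1}(x)$ are disjoint, so $\sum_{n,x}\rho_{n,b+1}(x)\le1$. Sum over the $M$ blocks. ∎

**Proof of Theorem 2.** Write $\theta(\gamma)=\sqrt{SAM/(\gamma T)}$. Let $\gamma_*$ be the largest of $\gamma_0,\gamma_0/2,\dots$ with $M\omega(\gamma)\le\theta(\gamma)$. It exists because $\omega\le2$. Put $\theta_*=\theta(\gamma_*)$. We will show that
$$R_T\le C\iota^4MT\theta_*\big(A^{1/p}+S\min\{1,\theta_*\}\big).\tag{8}$$
This is trivial if $\theta_*>1$, so assume $\theta_*\le1$. Then $\gamma_*\ge1/T$, and at most $\log_2T$ of the widths are at least $\gamma_*$. With probability at least $1-\delta$, Lemmas 2 and 7 hold for all of them. Work on this event.

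*Step 1: The learner never refines past $\gamma_*$.* At width $\gamma_*$, every contrast satisfies $|d_{J,a}|\le\omega(\gamma_*)\le\theta/M$. Hence
$$\Psi\le A\epsilon_q^{1-q}(\theta/M)^q=\epsilon_q .$$
By Lemma 7, no test rejects.

*Step 2: What passing the tests implies.* Consider a round actually played at width $\gamma=2^j\gamma_*$. The depth $j\le\log_2T$ is among those tested, and $\theta_*=2^{j/2}\theta$. Since the tests passed, Lemma 7 gives $\Psi\le3\epsilon_q+4\kappa_{q,j}$.

Put $\epsilon_*=A^{1/p}\theta_*/M$, and recall that $\gamma\le(\Lambda A)^{-p}$.

- If $2^j\ge A$, take $q=2$. Then $\epsilon_2\le\theta_*/M\le\epsilon_*$, and $\kappa_{2,j}=2\Lambda\sqrt{A\gamma}\,\theta_*/M\le2\epsilon_*$.
- If $2^j<A$, take $q=p$. Then $\epsilon_p\le\epsilon_*$, and $\kappa_{p,j}\le2\epsilon_p\sqrt\gamma\,(\Lambda A)^{p/2}\le2\epsilon_*$.

For this $j$ and $q$, and for every block, state and $\varphi\in\Phi$, we obtain
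$$\epsilon_q\le\epsilon_*,\qquad\Psi\le11\epsilon_* .\tag{9}$$

*Step 3: The bias of the tested functions.* Let $h>0$ lie in a depth-$j$ cell $J$ of the bin $I$. Set $u^\varphi(z)=w_{J,a}^{q-1}d_{J,a}^{\,q}$ if $(J,a)$ is active, and $u^\varphi(z)=0$ otherwise. We claim that
$$|(P_z-\bar P_z)\varphi|\le2g_t(z)+2\epsilon_*+u^\varphi(z).\tag{10}$$
If $(J,a)$ is inactive, then $g_t(z)=1$ and (10) is trivial. Otherwise it is the sum of three estimates.

- Since $|J|=\gamma_*$, we have $|P_z\varphi-f(J,a)|\le\omega(\gamma_*)\le\epsilon_*$.
- The inequality $|d|\le1/w+w^{q-1}d^q$ gives $|d_{J,a}|\le\epsilon_*+g_t(z)+u^\varphi(z)$.
- The means $f(I,a)$ and $\bar P_z\varphi$ use the weights $(D_t-\iota)_+$ and $D_t$, which differ by at most $\iota$. Hence $|f(I,a)-\bar P_z\varphi|\le\min\{1,\iota\gamma/\mathcal E_t(I,x,a)\}\le g_t(z)$.

Moreover, (9) gives $\int_b^{b+1}\sum_au^\varphi(h,x,a)\,dh=\Psi\le11\epsilon_*$.

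*Step 4: The bias of regular functions.* Let $\phi$ be a regular family of functions on $\mathcal S$, and let $\zeta$ be a signed measure on $\mathcal S$ of total mass zero. For $h\in(b,b+1]$,
$$|\zeta\phi_{n,h}|\le|\zeta\phi_{n,b}|+4\int_b^{b+1}|\zeta v_s|\,ds,\qquad v_s=\frac{\partial_s\phi_{n,s}+2}{4}\in[0,1]^{\mathcal S}.$$
Every $v\in[0,1]^{\mathcal S}$ is a mixture of indicators of its level sets. So there is a random set $U$, whose law depends only on $(\phi,n,b)$, such that $|\zeta\phi_{n,h}|\le5\,\mathbb E_U|\zeta(U)|$ for all such $\zeta$ and $h$.

Take $\zeta$ to be the next-state marginal of $P_z-\bar P_z$. By (10),
$$B_n^\phi(z)\le10\epsilon_*+5\,\mathbb E_U\,u^{\mathbf 1_U}(z).$$
For the reward, (10) gives $B_n^{\mathsf r}\le2\epsilon_*+u^{\mathsf r}$ directly. At $h=0$ the excess bias is zero. Lemma 8 now shows that, for every $\pi$ and every regular $\phi$,
$$\mathbb E^\pi\sum_nB_n^\phi(z_n)\le(10+55e)M\epsilon_*\le160A^{1/p}\theta_* .$$
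Thus every round actually played is $160A^{1/p}\theta_*$-accurate.

*Step 5: Summing over stages.* A replay has the same regret as its learning episode. In every stage, $\theta\le\theta_*$ and $SAM\le SAK=T\theta^2$. Summing Lemma 2 over the stages proves (8).

It remains to bound $\theta_*$. If $\gamma_*=\gamma_0$, then $\theta_*\le\sqrt{2SAM/T}\,(\Lambda A)^{p/2}$. In this case (8) is $\widetilde{\mathcal O}\big((\Lambda A)^{p/2+2}\sqrt T\big)$.

Otherwise $M\omega(2\gamma_*)>\theta(2\gamma_*)=\theta_*/\sqrt2$. Considering $\gamma\le2\gamma_*$ and $\gamma>2\gamma_*$ separately gives
$$\max\{\theta(\gamma),M\omega(\gamma)\}\ge\theta_*/\sqrt2\qquad\text{for all }\gamma>0 .$$
Hence $\theta_*\le\sqrt2(M/H)\Delta_\omega$, and (8) is $\widetilde{\mathcal O}\big(HT\Delta_\omega(A^{1/p}+S\Delta_\omega)\big)$. ∎

## Appendix D. Lower Bound Construction (Theorem 3)

No truncation is used here. Let $n_0=\lfloor(H-1)/2\rfloor$, so that $H/5\le n_0\le H/2$.

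**Hard family.** There are two cases.

- If $\Delta\ge\sqrt{SA/T}$, put $K=\lceil T\Delta^2/(SA)\rceil$ and $\beta=\min\{1,\Delta\}/20$. Split $(0,n_0/2]$ into $K$ bins of width $\gamma=n_0/(2K)$. Let $\psi$ be the symmetric tent of height one on each bin, and zero elsewhere.
- Otherwise put $K=1$ and $\beta=\min\{1,\sqrt{SA/T}\}/20$. Use the single bin $[0,\infty)$ and $\psi\equiv1$.

In both cases
$$\beta\le\tfrac1{20}\min\{1,\sqrt{SAK/T}\}.\tag{11}$$

One state is absorbing and pays reward $1$. The other $S-1$ states, which include $x_0$, are *live* and pay $0$. Each pair $(I,x)$ of a bin and a live state has a hidden action $a^\star_{I,x}$. These actions are drawn independently and uniformly.

At time $h\in I$ in a live state $x$, action $a$ leads to the absorbing state with probability
$$\frac1{4H}\Big(1+\beta\,\psi(h)\,\mathbf 1[a=a^\star_{I,x}]\Big).$$
Outside the bins this probability is $1/(4H)$. If there is no absorption, the next state is uniform among the live states.

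**Smoothness.** In the second case the MDP does not depend on time. In the first, the tents vanish at the bin boundaries, so
$$\omega(s)\le\frac{\beta}{2H}\min\{1,2s/\gamma\}\le\frac\beta H(s/\gamma)^\alpha .$$
Since $K\le2T\Delta^2/(SA)$, we have $\gamma\ge SAH/(20T\Delta^2)$. By (1), $HL\gamma^\alpha\ge\Delta/20\ge\beta$. Thus Assumption 1 holds.

**Cost of a mistake.** Consider a decision with $1\le n\le n_0$ and $h_n\le n_0/2$. In either setting it belongs to the episode, and the expected number $W$ of later decisions is at least $H/3$.

The continuation value of the absorbing state is $W$. Each decision causes absorption with probability at most $1/(2H)$, and the expected number of remaining decisions is at most $H$. Starting from a live state, the probability of absorption by any given later index or time is therefore at most $1/2$. So a live state has continuation value at most $W/2$.

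Call the decision a *mistake* if the state is live and the action is not the hidden one. At a mistake,
$$V^\star-Q^\star\ge\frac{\beta\psi(h_n)}{4H}\cdot\frac H6=\frac{\beta\psi(h_n)}{24}.\tag{12}$$

**Probability of a mistake.** Generate in advance all epoch times and, for each decision with index at least $1$, an independent uniform live *label*. The label is the state at that decision unless absorption has occurred. Initial decisions have label $x_0$. Let $\Xi$ denote all these variables. It is independent of the hidden actions.

Fix an episode and an index $1\le n\le n_0$, and condition on $\Xi$ with $h_n\le n_0/2$. This determines the bin $I$ and label $x$ of the decision. It also determines the number $N$ of decisions, over all episodes, with that bin and label. Condition further on all hidden actions except $a^\star_{I,x}$.

Let $\mathbb P_a$ be the law of the interaction when $a^\star_{I,x}=a$. Let $\mathbb P_0$ be the law when the perturbation at $(I,x)$ is removed. The bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ and the chain rule give
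$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{N\beta^2}{2H}.$$
Under $\mathbb P_0$, the state at the fixed decision is live with probability at least $1-n_0/(2H)\ge3/4$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb P_a(x_n\text{ live},\ a_n\ne a)\ge\frac34\Big(1-\frac1A\Big)-\frac\beta2\sqrt{\frac N{AH}} .\tag{13}$$

Now average over $\Xi$ given $h_n$. The fixed episode contributes at most $2H$ to $N$ in expectation. Every other episode has at most $2H/K$ expected decisions in $I$, and each shares the label $x$ with probability $1/(S-1)\le2/S$. Hence
$$\mathbb E[N\mid h_n]\le2H+\frac{4TH}{SK}.$$
By (11) and Jensen's inequality, the last term in (13) has conditional mean at most $\sqrt5/40<1/4$. The conditional probability of a mistake is therefore at least $1/8$.

**Summing over decisions.** The densities of $h_1,\dots,h_{n_0}$ sum to $\mathbb P(\mathrm{Poisson}(h)<n_0)$. By Markov's inequality, this is at least $1/2$ for $h\le n_0/2$. Thus
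$$\sum_{n=1}^{n_0}\mathbb E\big[\psi(h_n)\mathbf 1[h_n\le n_0/2]\big]\ge\frac12\int_0^{n_0/2}\psi\ge\frac{n_0}8\ge\frac H{40}.$$
Expected regret is the expected sum of $V^\star-Q^\star$ over all decisions. By (12), its average over the hidden actions is at least
$$\frac{\beta}{24}\cdot\frac18\cdot\frac{HT}{40}.$$
Some choice of hidden actions attains at least this average. Since $20\beta=\min\{1,\max\{\Delta,\sqrt{SA/T}\}\}$, the theorem follows. ∎
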